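\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}

\title{``Every Lottery Has a Worst Draw.''\\ How Good Can It Be?\\ Monotone Apportionment with an Optimal Square-Root Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Monotone Apportionment with an Optimal Square-Root Guarantee}
\institute{}
\maketitle

\begin{abstract}
An apportionment lottery is ex ante proportional if every state receives its quota in expectation, and population monotone if no draw exhibits the population paradox. The Poisson lottery of G\"olz, Peters and Procaccia has both properties, but it can hand the whole house to a negligible state. We determine how close to quota such a lottery can stay in every draw. For each number $n$ of states, we construct one in which a state with quota $q$ always receives $q\pm C_n\sqrt{1+q}$ seats, for all populations and house sizes at once. The order is optimal: for fixed $n\geq3$, the best possible deviation in a house of size $h$ is $\Theta(\sqrt h)$, and the constant must grow at least like $\sqrt{n/\log n}$. The construction starts from an idea in fair classification. Monotonicity in pairwise ratios forces decisions to be governed by Weller points in the simplex, and we show that ex ante proportionality holds exactly when these points are uniformly distributed.
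\end{abstract}

\section{Introduction}
Seats in a parliament are indivisible, so a state can rarely receive its exact proportional share, called its \emph{quota}. Rounding the quotas has well-known side effects. Under Hamilton's method, for instance, Virginia could lose a seat to Maine while growing faster than Maine~\cite{BY}. Divisor methods avoid this \emph{population paradox}, but any deterministic method may round the same state down census after census.

A lottery can address both problems. G\"olz, Peters and Procaccia~\cite{GPP} showed how to draw a paradox-free rule at random so that every state receives exactly its quota in expectation. They also pointed out the weakness of their lottery: its rounding thresholds obey no bounds, so a draw may be far from proportional. Indeed, every allocation of the seats has positive probability.

It is tempting to discard the bad draws, but doing so changes the expectations. These must be exact for infinitely many populations and house sizes, all served by the same draw.

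In this work we show that the bad draws can be removed while every expectation stays exact. A state with quota $q$ can be guaranteed $q\pm C_n\sqrt{1+q}$ seats with certainty (Theorem~\ref{thm:main}). To our knowledge, no guarantee sublinear in the house size was known for three or more states. We also prove that the square root cannot be improved (Theorem~\ref{thm:lower}) and that the constant must grow with the number of states (Theorem~\ref{thm:states}).

The main tool is a description of what the assumptions mean geometrically. Avoiding the paradox attaches a family of points of the simplex to each draw, and being exact in expectation says that these points are spread uniformly (Theorem~\ref{thm:weller}). This tells us what must be repaired once the thresholds are bounded.

\section{Related Work}
We take our starting point from Favier and Calders~\cite{FC}. They describe the optimal decisions of a multi-label classifier through Weller's Theorem~\cite{Weller}, in which ratios of label probabilities are compared with the ratios of a point of the simplex. They use this to turn assumptions about fairness into monotonicity of pairwise ratios. We use the same correspondence in the opposite direction, with states as labels and population shares as probabilities.

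Balinski and Young~\cite{BY} characterized divisor methods by population monotonicity, under symmetry and regularity assumptions, and showed that these methods violate quota. The incompatibility holds without such assumptions for five states~\cite{GPP} and, by recent work of Varshney~\cite{Varshney}, for four.

Randomized apportionment goes back to Grimmett~\cite{Grimmett}. The closest work to ours is~\cite{GPP}, whose model and Poisson lottery we build on. Cembrano et al.~\cite{Cembrano} showed that randomizing over stationary divisor methods leaves a deviation linear in the house size when the number of states is unrestricted. They obtain quota, population monotonicity and ex ante proportionality together by letting the number of allotted seats fluctuate. We keep that number exact. Another line of work~\cite{Correa,Aziz} keeps quota and asks for monotonicity of distributions rather than of each draw.

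Some of our ingredients have familiar relatives. Lemma~\ref{lem:weller} is a simple instance of the passage from weak monotonicity to prices in mechanism design~\cite{SaksYu}. For a single seat, a uniform Weller point is the geometric rounding of Ge et al.~\cite{Ge}, equivalently the Gumbel representation of Luce's rule, whose uniqueness was studied by Yellott~\cite{Yellott}. We also use the standard parity construction of random signs with limited independence.

\section{Notation and Problem Setting}
We fix $n\geq2$ states and write $\NN=\{1,2,\dots\}$ and $\NN_0=\NN\cup\{0\}$. For a non-negative vector $x$ we put $|x|=\sum_ix_i$, and $\Delta^n=\{x\in[0,1]^n\colon|x|=1\}$.

Given a \emph{profile} $p\in\NN^n$ and a \emph{house size} $h\in\NN$, the quota of state $i$ is $q_i=hp_i/|p|$. Following~\cite{GPP}:
\begin{itemize}
\item a \emph{solution} assigns to every $(p,h)$ a vector $a(p,h)\in\NN_0^n$ with sum $h$, and we set $a(p,0)=0$;
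\item a \emph{lottery} is a random solution, so one draw fixes the outcome for all $p$ and $h$.
\end{itemize}

\begin{definition}[Sure Deviation]
The sure deviation $D(h)$ of a lottery is the least number such that $|a_i(p,h)-q_i|\leq D(h)$ almost surely, for all $p$ and $i$.
\end{definition}

\begin{definition}[Signpost Solution]
Give each state $i$ an unbounded sequence of \emph{signposts} $0<d_i(1)\leq d_i(2)\leq\cdots$. For a profile $p$, order the pairs $(i,k)$ by increasing $d_i(k)/p_i$, breaking ties lexicographically. Then $a_i(p,h)$ is the number of pairs of state $i$ among the first $h$.
\end{definition}

The Poisson lottery of~\cite{GPP} takes as signposts the arrival times of $n$ independent Poisson processes of rate one. Its allocations are multinomial, so it has $D(h)=h$.

\section{The Apportionment Assumptions}
Population monotonicity appears in the literature in two versions. Our construction satisfies the stronger one, and our lower bounds use only the weaker one. We say that a seat \emph{passes from $i$ to $j$} between $(p,h)$ and $(p',h')$ if
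\[
a_i(p',h')<a_i(p,h)\quad\text{and}\quad a_j(p',h')>a_j(p,h).
\]

\begin{definition}[Population Monotonicity]
No seat passes from $i$ to $j$ when $p'_i\geq p_i$ and $p'_j\leq p_j$.
\end{definition}
This is the definition of~\cite{GPP}. Taking $p'=p$ shows that no state loses a seat when the house grows. The seats are therefore handed out one at a time, and each has a \emph{position} in this sequence.

\begin{definition}[Ratio Monotonicity]
No seat passes from $i$ to $j$ when $p'_i/p'_j\geq p_i/p_j$.
\end{definition}
This is the single-valued form of the definition in~\cite{BY,Cembrano}, and it implies the previous one. A lottery has either property if all its draws have it.

\begin{definition}[Ex Ante Proportionality]
For all $p$, $h$ and $i$, we have $\EE\,a_i(p,h)=q_i$.
\end{definition}
For a population monotone lottery, this says that the seat in each position goes to state $i$ with probability $p_i/|p|$.

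\section{Consequences of the Apportionment Assumptions}
\subsection{Preliminary Results}
\begin{lemma}[Signposts $\Rightarrow$ Ratio Monotonicity]\label{lem:signpost}
Every signpost solution is ratio monotone.
\begin{proof}
Suppose a seat passes from $i$ to $j$, and let $k=a_i(p,h)$ and $l=a_j(p',h')$. Then $(i,k)$ precedes $(j,l)$ under $p$ and follows it under $p'$. Hence $p_i/p_j\geq d_i(k)/d_j(l)\geq p'_i/p'_j$. Ties are always broken in the same way, so one inequality is strict.
\qed\end{proof}
\end{lemma}

We now extract classifiers from a solution. For $k\in\NN^n$, the \emph{race} $k$ is won under $p$ by the first state $i$ to collect $k_i$ seats. Its \emph{level} is $|k|-n$. A \emph{Weller point} of the race is an interior point $\omega\in\Delta^n$ such that
\[
i\text{ wins under }p\quad\Rightarrow\quad\frac{p_i}{p_j}\geq\frac{\omega_i}{\omega_j}\quad\text{for all }j.
\]
There is at most one, since $\omega_i/\omega_j$ must be the infimum of $p_i/p_j$ over the profiles won by $i$. For a signpost solution it is $d(k)/|d(k)|$, where $d(k)=(d_1(k_1),\dots,d_n(k_n))$.

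\begin{lemma}[Ratio Monotonicity $\Rightarrow$ Weller Points]\label{lem:weller}
In a ratio monotone solution, a race has a Weller point if every state wins it under some profile.
\begin{proof}
If $i$ wins under $p$ and $j\neq i$ wins under $p'$, a seat passes from $i$ to $j$ between the two winning house sizes. So $p_i/p_j>p'_i/p'_j$. The numbers $\rho_{ij}=\inf\{p_i/p_j\colon i\text{ wins under }p\}$ are therefore positive and finite, and $\rho_{ij}\rho_{ji}\geq1$.

The closed sets $V_i=\{x\in\Delta^n\colon x_i\geq\rho_{ij}x_j\text{ for all }j\neq i\}$ cover the normalized profiles, hence all of $\Delta^n$. Moreover, $x_i>0$ on $V_i$. By the KKM lemma~\cite{KKM}, closed sets with these two properties have a common point $\omega$. It is interior, and
\[
\rho_{ij}\leq\omega_i/\omega_j\leq1/\rho_{ji}\leq\rho_{ij}.
\]
Thus $\rho_{ij}=\omega_i/\omega_j$.
\qed\end{proof}
\end{lemma}

\begin{theorem}\label{thm:weller}
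A ratio monotone lottery is ex ante proportional if and only if:
\begin{enumerate}
\item almost surely, every race has a Weller point;
\item for every $s\geq0$, the Weller point of a race chosen uniformly at level $s$, independently of the draw, is uniformly distributed on $\Delta^n$.
\end{enumerate}
\begin{proof}
Fix $p$ and $i$, and let $W_s$ count the races of level $s$ won by $i$. State $i$ wins race $k$ at position $h$ exactly when that seat goes to $i$, $k_i=a_i(p,h)$, and $k_j>a_j(p,h)$ for $j\neq i$. Therefore
\[
\sum_{s\geq0}W_sz^s=(1-z)^{1-n}\sum_{h\geq1}z^{h-1}\,\mathbf 1[\text{seat $h$ goes to $i$}].
\]
The races are counted by level by $(1-z)^{-n}$. Taking expectations, ex ante proportionality is equivalent to
\begin{equation}\label{eq:race}
\Pr[i\text{ wins a uniform race of level $s$ under }p]=p_i/|p|\quad\text{for all }s,p,i.
\end{equation}
A uniform point of $\Delta^n$ is a normalized vector of independent standard exponentials. For such a point, $i$ is the unique minimizer of $\omega_i/p_i$ with probability $p_i/|p|$. So conditions 1 and 2 imply~\eqref{eq:race}.

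Conversely, assume~\eqref{eq:race}. Letting $p_i\to\infty$ shows that almost surely every state wins every race under some profile, and Lemma~\ref{lem:weller} gives condition 1. For the random Weller point at level $s$ and every profile $p$,
\[
\Pr\Big[\frac{\omega_j}{\omega_n}>\frac{p_j}{p_n}\ \forall j<n\Big]\leq\frac{p_n}{|p|}\leq\Pr\Big[\frac{\omega_j}{\omega_n}\geq\frac{p_j}{p_n}\ \forall j<n\Big].
\]
The middle term is continuous and the rational ratios are dense, so this determines the law of $\omega$. The uniform law satisfies the same inequalities, which proves condition 2.
\qed\end{proof}
\end{theorem}

\begin{example}\label{ex:two}
Let $n=2$, let $U$ be uniform on $(0,1)$, and take $d_1(k)=k-U$ and $d_2(k)=k-1+U$. At level $s$, the Weller points have first coordinates $(k_1-U)/(s+1)$ for $k_1=1,\dots,s+1$, so a random one is uniform. Almost surely $a_1=\lfloor q_1+U\rfloor$. This is Grimmett's method~\cite{Grimmett} for two states, and it stays within quota.
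\end{example}

\subsection{Truncating the Poisson Signposts}
By Theorem~\ref{thm:weller}, proportionality sees the signposts only through averages along rays. We will truncate the Poisson distribution so that these averages barely change.

We work with series $H(x;z)=\sum_{s\geq0}H_s(x)z^s$, where $x\in\RR_{\geq0}^S$ for some $S\subseteq[n]$. Derivatives and integrals are taken coefficientwise. In this subsection $C$ and $c$ are positive constants that depend only on $n$ and on an integer $M\geq1$. Define
\[
\cR H(p;z)=\int_0^\infty H(tp;z)\,\frac{dt}{t},\qquad
\cD=\sum_ix_i\partial_i+(1-z)\partial_z,
\]
\[
|H|_x=\sum_s|H_s(x)|\exp\Big(\frac{\big|s-|x|\big|}{\sqrt{1+|x|}}\Big),\qquad
\|H\|_M=\sup_x\max_{|\alpha|+j\leq M}|\partial^\alpha\cD^jH|_x,
\]
where $\partial^\alpha$ acts on $x$.

\begin{definition}[Flatness]
A series $H$ is $M$-flat if its coefficients are $C^M$, $\|H\|_M<\infty$, $H(0;z)=0$, and $\sum_ss^jH_s(x)=0$ for all $x$ and $0\leq j<M$.
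\end{definition}
The last condition says that $H$ vanishes to order $M$ at $z=1$.

Let $\pi_x(s)=e^{-x}x^s/s!$ and $\Pi(x;z)=e^{-(1-z)|x|}$. We will use three elementary facts.
\begin{itemize}
\item \emph{Products.} For series in disjoint sets of variables, $\|HH'\|_M\leq C\|H\|_M\|H'\|_M$, because $\cD$ is a derivation and the weights are submultiplicative. If both norms are finite and one factor is $M$-flat, so is the product.
\item \emph{Division.} If $H(x;1)=0$, then $|H/(1-z)|_x\leq C\sqrt{1+|x|}\,|H|_x$. To see this, write the coefficient of index $s$ as $\sum_{r\leq s}H_r$ when $s<|x|$ and as $-\sum_{r>s}H_r$ otherwise, and sum the geometric weights.
\item \emph{Poisson.} We have $\|\Pi\|_M\leq C$. Indeed $\cD\Pi=0$, $\partial_i\Pi=(z-1)\Pi$ and $|zH|_x\leq e|H|_x$, while the Poisson moment generating function gives
\begin{equation}\label{eq:mgf}
\sum_s\pi_x(s)\exp\big(3|s-x|/\sqrt{1+x}\big)\leq C\qquad(x\geq0).
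\end{equation}
\end{itemize}

\begin{lemma}[Averaging]\label{lem:average}
If $H$ is $6M$-flat, then $\cR H=(1-z)^M\sum_se_s(p)z^s$, where each $e_s$ is homogeneous of degree zero, is $C^M$ on $\RR^S_{\geq0}\setminus\{0\}$, and satisfies
\[
|\partial^\alpha e_s(p)|\leq C\,\|H\|_{6M}\,(1+s)^{-M}\qquad\text{for }|\alpha|\leq M,\ |p|\geq1.
\]
\begin{proof}
We may assume $\|H\|_{6M}=1$ and, by homogeneity, $|p|=1$. Put $G=(1-z)^{-6M}H$. Then
\[
\partial^\alpha\cD^jG=(1-z)^{-6M}\partial^\alpha(\cD+6M)^jH.
\]
Neither $\partial^\alpha$ nor $\cD$ lowers the order of vanishing at $z=1$. Dividing $6M$ times gives $|\partial^\alpha\cD^jG|_x\leq C(1+|x|)^{3M}$ for $|\alpha|+j\leq6M$.

Each coefficient of $\cD^jG$ vanishes at $0$ and decays faster than any power at infinity. So the term $\sum_ix_i\partial_i$ of $\cD$ integrates to zero along rays, and
\[
\big((1-z)\partial_z\big)^j\cR G=\cR\cD^jG\qquad(j\leq5M).
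\]
For $|\alpha|\leq M$, the $\partial^\alpha$-derivative of the coefficient of index $s$ on the right is $\int_0^\infty t^{|\alpha|-1}(\partial^\alpha\cD^jG)_s(tp)\,dt$. Its absolute value is at most
\[
C+C\int_1^\infty(1+t)^{4M-1}e^{-|s-t|/\sqrt{1+t}}\,dt\leq C(1+s)^{4M}.
\]
When $\alpha=0$, the range $t\leq1$ is handled by the mean value theorem.

Define $\sum_se_sz^s=(1-z)^{5M}\cR G$. The operator $\partial_z^{5M}(1-z)^{5M}$ is a polynomial of degree $5M$ in $(1-z)\partial_z$. Hence
\[
(s+1)\cdots(s+5M)\,|\partial^\alpha e_{s+5M}(p)|\leq C(1+s)^{4M}.
\]
The first $5M$ coefficients are bounded by the case $j=0$.
\qed\end{proof}
\end{lemma}

\begin{lemma}[Truncation]\label{lem:truncate}
For every $M\geq1$ and $\eta>0$ there are $A\geq2M$ and probability distributions $(b_x)_{x\geq0}$ on $\NN_0$ such that, with $B(x;z)=\sum_sb_x(s)z^s$ and $F_k(x)=\sum_{s\geq k}b_x(s)$:
\begin{enumerate}
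\item $b_x(s)=0$ whenever $|s-x|\geq2A\sqrt{1+x}$;
\item $B-\Pi$ is $M$-flat and $\|B-\Pi\|_M\leq\eta$;
\item every $F_k$ is non-decreasing, and if $|s-x|\leq M$ then both $b_x(s)$ and $F'_{s+1}(x)$ are at least $\pi_x(s)/2$.
\end{enumerate}
\begin{proof}
We take $A$ large; no constant below depends on it. Put
\[
v=(1+x)^{-1/2},\qquad u=(s-x)v,\qquad w=\min(x,1).
\]
Call $\phi(u,v)$ \emph{tame} if it is smooth on $\RR\times[0,1]$ and each of its derivatives is bounded by a polynomial in $|u|$, uniformly in $v$ and $A$. Write $\langle\phi\rangle=\sum_s\pi_x(s)\phi(u,v)z^s$ and
\[
\cL\phi=-\tfrac12u\phi_u-\tfrac12v\phi_v+\int_0^1(1-\tau)\,\phi_{uu}(u+\tau v,v)\,d\tau .
\]
Since $\partial_xu=-v(1+uv/2)$ and $\partial_xv=-v^3/2$, Taylor's formula gives
\[
\partial_x[\phi(u,v)]+\phi(u+v,v)-\phi(u,v)=v^2\cL\phi.
\]
Together with $(s+1)\pi_x(s+1)=x\pi_x(s)$, this yields
\begin{equation}\label{eq:symbol}
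\cD\langle\phi\rangle=\langle(1-v^2)\cL\phi\rangle,\qquad
\partial_x\langle\phi\rangle=(z-1)\langle\phi(u+v,v)\rangle+\langle v^2\cL\phi\rangle .
\end{equation}
These operations preserve tameness and move the support in $u$ by at most one. Also, for $A'\geq2$,
\begin{equation}\label{eq:tail}
\sum_{s\colon|u|\geq A'}\pi_x(s)e^{2|u|}\leq Ce^{-A'}w^{A'}.
\end{equation}
For $x\geq1$ this follows from~\eqref{eq:mgf}. For $x\leq1$, the terms have $s\geq|u|\geq A'$, so each is at most $x^{A'}e^{-A'}e^{3s}/s!$.

\smallskip\noindent\emph{Definition of $b_x$.}
Fix a smooth even function $\psi$, non-increasing on $[0,\infty)$, equal to $1$ on $[-1,1]$ and to $0$ outside $(-2,2)$. Set
\[
b_x(s)=\pi_x(s)\Big(\psi(u/A)+\psi(u/M)\sum_{j=0}^{M-1}\xi_j(x)u^j\Big).
\]
Here $\xi(0)=0$, and for $x>0$ the vector $\xi(x)$ solves $\Gamma\xi=\beta$, where for $0\leq l,j<M$
\[
\Gamma_{lj}=\sum_s\pi_x(s)\psi(u/M)u^{l+j},\qquad
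\beta_l=\sum_s\pi_x(s)\big(1-\psi(u/A)\big)u^l.
\]
Thus $b_x$ and $\pi_x$ have the same moments of order below $M$, including total mass, and property 1 holds.

The least eigenvalue of $\Gamma$ is at least $cw^M$. For bounded $x$, keep the terms $s=\lfloor x\rfloor,\dots,\lfloor x\rfloor+M-1$ and use the Vandermonde determinant. As $x\to\infty$, the central limit theorem shows that $\Gamma$ tends to a positive definite matrix.

Let $\vartheta=(1+x)\partial_x$. At $z=1$, equation~\eqref{eq:symbol} gives $\vartheta\langle\phi\rangle=\langle\cL\phi\rangle$. So for $l\leq M$, the entries of $\vartheta^l\Gamma$ are bounded by $C$, and by~\eqref{eq:tail} those of $\vartheta^l\beta$ are bounded by $Ce^{-A}w^{A-M}$. Differentiating $\xi=\Gamma^{-1}\beta$ gives, once $A\geq2M(M+2)$,
\begin{equation}\label{eq:xi}
|\vartheta^l\xi_j|\leq Ce^{-A}w^{A/2}\qquad(l\leq M).
\end{equation}
In particular $\xi$ is $C^M$ on $[0,\infty)$. For large $A$ we get $b_x\geq0$, and $b_x(s)\geq\pi_x(s)/2$ when $|u|\leq2M$.

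\smallskip\noindent\emph{Property 2.}
We have
\[
B-\Pi=-\langle1-\psi(u/A)\rangle+\sum_j\xi_j\,\langle\psi(u/M)u^j\rangle,
\]
which vanishes at $x=0$. By \eqref{eq:mgf}--\eqref{eq:xi} and the Leibniz rule, $\|B-\Pi\|_M\leq Ce^{-A}$. The moment conditions hold by construction.

\smallskip\noindent\emph{Property 3.}
Let $x>0$. We have $\partial_x\pi_x(s)=\pi_x(s)(s-x)/x$, and $\partial_xu<0$ because $uv>-1$. So when $|u|\geq2M$, the derivative $\partial_xb_x(s)$ is zero or has the sign of $u$. Since
\[
F'_{s+1}(x)=\sum_{r>s}\partial_xb_x(r)=-\sum_{r\leq s}\partial_xb_x(r),
\]
it follows that $F'_{s+1}(x)\geq0$ when $|u|\geq2M$.

When $|u|<2M$, the corresponding Poisson tail has derivative $\pi_x(s)\geq cvw^{3M+1}$. This follows from Stirling's formula if $x\geq1$, and from $s\leq3M+1$ if $x\leq1$. On the other hand, for every index we have $|s-x|/x\leq2|u|v/w$ and $|\partial_xu|\leq v(1+|u|)$. Hence \eqref{eq:mgf}, \eqref{eq:tail} and \eqref{eq:xi} give
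\[
\sum_r\big|\partial_x\big(b_x(r)-\pi_x(r)\big)\big|\leq Ce^{-A}vw^{A/2-1}.
\]
For large $A$ we conclude that $F'_{s+1}(x)\geq\pi_x(s)/2$ when $|u|<2M$. The case $x=0$ follows by continuity.
\qed\end{proof}
\end{lemma}

\subsection{The Main Consequence}
We now remove the error left by truncation. We do so by correlating the signposts, first for pairs of states, then for triples, and so on.

\begin{theorem}\label{thm:main}
For every $n\geq2$ there are a constant $C_n$ and a ratio monotone, ex ante proportional lottery such that every draw satisfies
\[
|a_i(p,h)-q_i|\leq C_n\sqrt{1+q_i}\qquad\text{for all }p,\ h\text{ and }i.
\]
\begin{proof}
Set $M_n=2n+2$ and $M_{m-1}=6M_m+1$ for $m=n,\dots,2$. Apply Lemma~\ref{lem:truncate} with $M_1$ and a number $\eta\leq1$ to be chosen in Step 2. In Steps 1 and 2, constants depend only on $n$.

\smallskip\noindent\emph{Step 1: computing the corrections.}
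For every $S\subseteq[n]$ with $|S|\geq2$, we construct an $(M_{|S|}-1)$-flat series $H^S(x_S;z)$. It will have norm $\|H^S\|_{M_{|S|}-1}\leq C\eta$ and vanish whenever a coordinate of $x_S$ is zero. Writing
\[
Q^S=\prod_{i\in S}B(x_i;z)+\sum_{T\subseteq S,\ |T|\geq2}H^T(x_T;z)\prod_{i\in S\setminus T}B(x_i;z),
\]
we require that for every non-empty $S$
\begin{equation}\label{eq:goal}
\cR(Q^S-\Pi)(p;z)=R_0(z)\qquad\text{for all }p\in\RR^S_{\geq0}\setminus\{0\}.
\end{equation}
Here $R_0=\cR(B-\Pi)$. It is independent of $p$, being homogeneous of degree zero in one variable. So~\eqref{eq:goal} holds for singletons.

Let $|S|=m\geq2$, put $M=M_m$, and suppose all proper subsets have been treated. Let $E$ be the expression $Q^S-\Pi$ with the term $H^S$ omitted. The difference $\prod_iB(x_i;z)-\Pi$ telescopes into products that each contain a factor $B-\Pi$. Every other term contains a factor $H^T$ with $M_{|T|}-1\geq6M$. Hence $E$ is $6M$-flat and $\|E\|_{6M}\leq C\eta$. Applying Lemma~\ref{lem:average} to $E$ and to $B-\Pi$ gives
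\[
\cR E-R_0=(1-z)^M\sum_se_s(p)z^s,\qquad|\partial^\alpha e_s(p)|\leq C\eta(1+s)^{-M},
\]
for $|\alpha|\leq M$ and $|p|\geq1$. On the face $x_i=0$ we have $E=Q^{S\setminus\{i\}}-\Pi$. By induction, every $e_s$ vanishes there.

Fix a smooth function $\kappa$ supported in $(1,2)$ with integral one, and define
\[
H^S(x;z)=-(1-z)^M\sum_se_s(x)\,|x|\,\kappa(|x|-s)\,z^s .
\]
Since $e_s$ is constant along rays, $\cR H^S=R_0-\cR E$, which is~\eqref{eq:goal}. The coefficient of index $s$ of $H^S$ has $C^M$-norm at most $C\eta(1+s)^{1-M}$ and is supported in
\[
\Sigma_s=\{x\geq0\colon\max(1,s+1-M)\leq|x|\leq s+2\}.
\]
Each application of $\cD$ costs one derivative and a factor $C(1+s)$, and widens the support by one. So $\|H^S\|_{M-1}\leq C\eta$. The vanishing conditions are clear from the formula, and the induction is complete.

\smallskip\noindent\emph{Step 2: realizing the corrections.}
We construct random signposts whose counting functions $N_i(x)=\#\{k\colon d_i(k)\leq x\}$ satisfy
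\begin{equation}\label{eq:pgf}
\EE\,z^{N_1(x_1)+\dots+N_n(x_n)}=Q^{[n]}(x;z).
\end{equation}

Keep the notation $S,m,M$ and write $H^S=(z-1)^m\sum_sG_sz^s$. Each $G_s$ is supported in $\Sigma_s$, vanishes on the coordinate faces, and has $C^{2n}$-norm at most $C\eta(1+s)^{-2n-1}$. Split it using a partition of unity made of lattice translates of one smooth bump, supported in a cube of side $1/(2M)$. This gives at most $C(1+s)^{n-1}$ non-zero pieces. Each piece $g$ lives on a box $I=\prod_{i\in S}I_i$, the intersection of a cube with the orthant, and vanishes on the boundary of $I$.

For an interval $J=[\alpha,\beta]$, let
\[
K_J(x,y)=-\frac{(\min(x,y)-\alpha)(\beta-\max(x,y))}{\beta-\alpha}
\]
be its Green's function, extended by zero for $x\notin J$. For our intervals it is $1$-Lipschitz in $x$ and at most $\min(x,1)$ in absolute value. Applying Green's formula in each variable gives
\begin{equation}\label{eq:green}
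g(x)=\int_Ig^*(y)\prod_{i\in S}K_{I_i}(x_i,y_i)\,dy,\qquad g^*=\Big(\prod_{i\in S}\partial_i^2\Big)g .
\end{equation}

We attach to the piece an index $k\in\NN^S$ with $|k|=s+m$. Pick $\bar x\in I\cap\Sigma_s$. Set $k_i=1+\lfloor s\bar x_i/|\bar x|\rfloor$ for every coordinate except a largest one, and give the remainder to that one. On $\Sigma_s$ we have $\big|s-|\bar x|\big|\leq M$ and $|\bar x|\geq\max(1,s/M)$. So $|k_i-\bar x_i|\leq M+n$, and $k_i\geq2$ implies $\bar x_i\geq1/M$.

Consequently every $x\in I_i$ is within $2M\leq M_1$ of both $k_i-1$ and $k_i$, and $x\geq1/(2M)$ unless $k_i=1$. By property 3 of Lemma~\ref{lem:truncate} and Stirling's formula, there is $\lambda_s=c/\sqrt{1+s}$ such that on $I_i$
\[
F'_{k_i}(x)\geq\lambda_s,\qquad\min\{b_x(k_i-1),\,b_x(k_i)\}\geq\lambda_s\min(x,1).
\]
We may therefore replace $F_{k_i}$ by $F_{k_i}\pm\lambda_sK_{I_i}(\cdot,y_i)$ and still have a pointwise non-increasing sequence of continuous distribution functions on $(0,\infty)$. Property 1 is also preserved.

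Give the box of each piece the measure $\lambda_s^{-m}|g^*(y)|\,dy$. The total mass over all $S$, $s$ and pieces is at most
\[
C\eta\sum_s(1+s)^{n-1}(1+s)^{n/2}(1+s)^{-2n-1}\leq C\eta .
\]
Choose $\eta$ so that this mass is at most one. The lottery is drawn as follows.
\begin{enumerate}
\item Start with $F_{i,k}=F_k$ for all $i$ and $k$. Select a piece and a point $y$ of its box according to the measure above. With the remaining probability, select nothing.
\item If a piece was selected, draw signs $(\sigma_i)_{i\in S}$ uniformly subject to $\prod_i\sigma_i=\operatorname{sign}g^*(y)$. For each $i\in S$, add $\sigma_i\lambda_sK_{I_i}(\cdot,y_i)$ to $F_{i,k_i}$.
\item Draw independent uniform $U_i\in(0,1)$, and set $d_i(k)=\min\{x\colon F_{i,k}(x)\geq U_i\}$.
\end{enumerate}
Given the first two stages, the states are independent. The generating function of $N_i(x_i)$ is $B(x_i;z)$ for an unperturbed state, and
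\[
B(x_i;z)+\sigma_i\lambda_s(z-1)z^{k_i-1}K_{I_i}(x_i,y_i)
\]
for a perturbed one. A product of the signs over a non-empty proper subset of $S$ has mean zero. By~\eqref{eq:green}, each piece therefore adds exactly
\[
(z-1)^mz^sg(x_S)\prod_{i\notin S}B(x_i;z)
\]
to $\prod_iB(x_i;z)$. Summing over the pieces proves~\eqref{eq:pgf}.

\smallskip\noindent\emph{Step 3: the assumptions hold.}
The lottery is ratio monotone by Lemma~\ref{lem:signpost}. Substitute
\[
z^{N_i(x_i)}=1+(z-1)\sum_{k\geq1}z^{k-1}\mathbf 1[d_i(k)\leq x_i]
\]
in~\eqref{eq:pgf} and apply $\partial_1\cdots\partial_n$. Terms that omit a state disappear, leaving
\[
\partial_1\cdots\partial_nQ^{[n]}=(z-1)^n\sum_sf_s(x)z^s,
\]
where $f_s$ is the density of the sum of the laws of $d(k)$ over all races $k$ of level $s$. Also $\partial_1\cdots\partial_n\Pi=(z-1)^n\Pi$.

Since $Q^{[n]}-\Pi$ is $(2n+1)$-flat, we may apply $\partial_1\cdots\partial_n$ to~\eqref{eq:goal} under the integral. For $\omega\in\Delta^n$ this gives
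\[
\int_0^\infty t^{n-1}f_s(t\omega)\,dt=\int_0^\infty t^{n-1}\pi_t(s)\,dt .
\]
The left side is proportional to the density of the random Weller point at level $s$. The right side does not depend on $\omega$. By Theorem~\ref{thm:weller}, the lottery is ex ante proportional.

\smallskip\noindent\emph{Step 4: the guarantee.}
By property 1, every draw satisfies $|N_i(x)-x|\leq2A\sqrt{1+x}$ for all $x$, and $A$ now depends only on $n$. Rescale $p$ so that $|p|=1$, and let $t$ be the value $d_j(k)/p_j$ of the pair in position $h$. Then $N_i(x)\leq a_i\leq N_i(tp_i)$ for every $x<tp_i$, so
\[
|a_i-tp_i|\leq2A\sqrt{1+tp_i}.
\]
Summing over $i$ gives $|h-t|\leq2An\sqrt{1+t}$. Hence $t\leq Ch$ and $|h-t|\leq C\sqrt h$. Finally,
\[
|a_i-q_i|\leq2A\sqrt{1+Cq_i}+Cp_i\sqrt h\leq C_n\sqrt{1+q_i},
\]
because $p_i\sqrt h\leq\sqrt{q_i}$.
\qed\end{proof}
\end{theorem}

\subsection{Optimality}
For the lower bounds we use a tiny state as a probe and compare the positions of its seats across profiles.

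\begin{theorem}\label{thm:lower}
For $n\geq3$, every population monotone, ex ante proportional lottery has $D(h)\geq\sqrt{h/8}$ for every $h$. This holds even if only shortfalls $q_i-a_i$ are counted.
\begin{proof}
Fix $h$ and let $L\to\infty$. Consider $p=(L^2,L^2,L,1,\dots,1)$. For $j\in\{1,2\}$, obtain $p^j$ from $p$ by lowering the population of state $3-j$ to $1$. Write $a=a(p,h)$, and let $m\leq h/2$ be the least value that $\min(a_1,a_2)$ takes with positive probability. Along a subsequence, $m$ does not depend on $L$. Since $q_1=q_2\to h/2$, it suffices to show that $\delta=h/2-m$ satisfies $\delta^2\geq h/8$.

Let $\mathcal G$ be the event that, under all three profiles, no state of population $1$ gets one of the first $h$ seats. Its complement has probability at most $3nh/L^2$. By population monotonicity, the seat counts of the pair $(j,3)$ under $p$ and under $p^j$ are comparable coordinatewise, whatever the two house sizes.

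Work on $\mathcal G$. For $k\leq a_3$, let $X_j$ count the seats of $j$ that precede the $k$-th seat of state $3$ under $p$. That seat has position $T_k=k+X_1+X_2$. Comparable pairs with the same sum are equal, so under $p^j$ the pair $(j,3)$ passes through $(X_j,k-1)$ and $(X_j,k)$. The same seat thus has position $T^j_k=k+X_j$ under $p^j$, and
\begin{equation}\label{eq:positions}
T^1_k+T^2_k-1\geq T_k,\qquad T^j_k\leq a_3+a_j\leq h-m .
\end{equation}
Conversely, suppose the $k$-th seat of state $3$ has position $y\leq m$ under $p^j$. Then $(y-k,k)$ is comparable with $(a_j,a_3)$ and $y-k<a_j$, so $k\leq a_3$.

Put $w^j_y=L\Pr[\mathcal G\text{ and }T^j_k=y\text{ for some }k\leq a_3]$. Ex ante proportionality and the previous paragraph give
\[
w^j_y\leq1,\quad w^j_y\to1\ \ (y\leq m),\quad w^j_y=0\ \ (y>h-m),\quad\sum_yw^j_y\to h/2 .
\]
Spread the mass $w^j_y$ uniformly over $[y-1,y]$. The first moment is largest when the mass outside $[0,m]$, which tends to $\delta$, lies as far right as possible. Thus
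\[
\sum_y\Big(y-\frac12\Big)w^j_y\leq\int_0^mt\,dt+\int_{h/2}^{h-m}t\,dt+o(1)=\frac{h^2}{8}+\delta^2+o(1).
\]
On the other hand, by~\eqref{eq:positions},
\[
\sum_{j=1}^2\sum_y\Big(y-\frac12\Big)w^j_y\geq L\,\EE\Big[\mathbf 1_{\mathcal G}\sum_{k\leq a_3}T_k\Big]\longrightarrow\frac12\sum_{y=1}^hy=\frac{h^2+h}{4}.
\]
Hence $2\delta^2\geq h/4$.
\qed\end{proof}
\end{theorem}

The dependence on $n$ in Theorem~\ref{thm:main} is also necessary, even for large houses.

\begin{theorem}\label{thm:states}
There is an absolute constant $c>0$ such that, for $n\geq3$, every population monotone, ex ante proportional lottery satisfies
\[
\limsup_{h\to\infty}D(h)/\sqrt h\geq c\sqrt{n/\log n}.
\]
\begin{proof}
By Theorem~\ref{thm:lower} we may assume $m=n-2\geq2$. Suppose $D(h)\leq C\sqrt h+O(1)$. Here and below, $O(1)$ may depend on $n$, $C$ and the lottery, but on nothing else. Almost surely, every state then receives infinitely many seats under every profile.

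Give state $n$ population $1$ and consider its $k$-th seat. By population monotonicity, the number of seats of state $i$ that precede it is a non-decreasing function $X_i(p_i)$ of $p_i$ alone. To see this, compare one profile just before that seat with another just after it. The position of the seat is $k+\sum_{i<n}X_i(p_i)$.

Let $L\geq n$ and $S\subseteq[m]$. Write $T_S$ for this position when the states in $S$ have population $L$ and all others have population $1$. For $s=|S|\geq1$, write $T'_S$ for the position when, in addition, state $n-1$ is raised to $sL$. Put $T_i=T_{\{i\}}$ and $\tau=\min_{i\leq m}T_i$.

In the profile defining $T'_S$, a state $i\in S$ has population share at least $1/(3s)$ and holds $X_i(L)\leq T_i$ seats. So $T'_S\leq4sT_i+O(1)$. In the same way, $T_j\leq T_{\{i,j\}}\leq4T_i+O(1)$. Therefore
\[
T_1\leq4\tau+O(1),\qquad T'_S\leq16s\tau+O(1).
\]
If $|S|=|S'|=s$, state $n-1$ holds the same number of seats at positions $T'_S$ and $T'_{S'}$. It also has the same share in both profiles, and this share is at least $1/3$. Hence
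\[
\sum_{i\in S}T_i-\sum_{i\in S'}T_i=T'_S-T'_{S'}\leq3D(T'_S)+3D(T'_{S'})\leq24C\sqrt{s\tau}+O(1).
\]
So for $s\leq m/2$, the $s$-th largest and the $s$-th smallest $T_i$ differ by at most $24C\sqrt{\tau/s}+O(1)$. The sum of the squares of these gaps bounds the sum of squared distances to the median, and hence to the mean. It follows that the average of $(T_i-T_j)^2$ over distinct $i,j\in[m]$ is at most
\[
\gamma\tau+O(1),\qquad\gamma=2304\,C^2\,\frac{1+\ln m}{m-1}.
\]

Let $0<z<1$. We have $T_i+T_j=T_{\{i,j\}}+T_\emptyset\geq T_{\{i,j\}}+1$, and each position belongs to state $n$ with probability $1/|p|$. Summing over its seats gives
\[
L\sum_k\EE\big(z^{T_i}-z^{T_j}\big)^2\geq\frac{2Lz^2}{(L+n-1)(1-z^2)}-\frac{2Lz^2}{(2L+n-2)(1-z)},
\]
which tends to $z^2/(1+z)$ as $L\to\infty$. Now use $|z^{T_i}-z^{T_j}|\leq(1-z)|T_i-T_j|z^\tau$, average over the pairs, and recall that $T_1/4-O(1)\leq\tau\leq T_1$. We obtain
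\[
\frac{z^2}{1+z}\leq(1-z)^2\sum_{y\geq1}\big(\gamma y+O(1)\big)z^{y/2-O(1)} .
\]
Letting $z\to1$ gives $1/2\leq4\gamma$, which is the required bound on $C$.
\qed\end{proof}
\end{theorem}

\begin{corollary}
Fix $n\geq3$. Under either version of monotonicity, the optimal sure deviation of an ex ante proportional lottery at house size $h$ is $\Theta(\sqrt h)$. A single lottery attains this order for all $h$.
\begin{proof}
Combine Theorems~\ref{thm:main} and~\ref{thm:lower}, using $q_i\leq h$.
\qed\end{proof}
\end{corollary}

\section{Discussion}
The concern raised in~\cite{GPP} was that Poisson signposts obey no bounds. Our signposts satisfy $d_i(k)=k+O_n(\sqrt k)$ in every draw. In particular, the number of seats of a state divided by its quota tends to one as the quota grows, uniformly over profiles and draws. Relabelling the states at random makes the lottery symmetric without affecting any of this.

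The same authors suggested lower or upper quota as possible targets. Theorem~\ref{thm:lower} shows that both are too demanding for $n\geq3$. Lower quota fails once $h>8$. Since one state's shortfall is the total excess of the others, upper quota fails once $h>8(n-1)^2$.

Our results have two limits. First, they are sharp in $h$ for fixed $n$, but we have not determined the optimal dependence on $n$. The constant given by our proof is large, so the construction is not a practical proposal for existing parliaments. Second, the lower bounds use tiny states and compare different house sizes, as the definitions in~\cite{GPP,Cembrano} allow. They make no claim about models that exclude either.

\section{Conclusions}
We have shown that a ratio monotone lottery is ex ante proportional exactly when its Weller points are uniform at every level. This condition leaves enough freedom to confine the signposts and then restore all expectations by correlating the states. The best guarantee depends on the number of states:
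\begin{itemize}
\item With two states, every draw can stay within quota, as in Example~\ref{ex:two}.
\item With any fixed number $n\geq3$ of states, every draw can stay within $O(\sqrt h)$ seats of quota, and no smaller order is possible.
\end{itemize}
It remains open whether a sure deviation of order $\sqrt{nh}$ can be achieved uniformly in $n$.

\end{document}
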